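# THE OPTIMAL LOCALITY GAP OF PAIRWISE SMOOTHING IN WORST-CASE RATIO ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise worst-case ratio analysis (PWCRA) projects $C$ classes onto $m$ orthonormal directions so that the smallest pairwise ratio of between-class to within-class scatter is as large as possible. A recent solver, ESRA, smooths this minimum by log-sum-exp. Its accuracy is guaranteed at a global minimizer, while its iterates are only known to approach stationary points. We ask what a local minimizer can guarantee.

For log-sum-exp it guarantees nothing. For $2\le m\le C-3$ and any compact range of positive temperatures, there is an instance with optimum $1$ in which one subspace is a strict local minimizer throughout the range and has worst ratio $0$.

We then consider every smoothing that sums a convex, non-increasing, twice continuously differentiable potential over the pairs. The potential may depend on the optimal value. For fixed $m\ge2$ and large $C$, the best worst-case factor between the optimum and a local minimizer is $\Theta(\kappa^{\max\{1,4/m\}}C^{4/m})$ when each class scatter has condition number at most $\kappa$. It is $\Theta(C^{2/m+4/m^2})$ when the class scatters are identical and spherical. The lower bounds hold for all such potentials. The upper bounds hold at every second-order stationary point of explicit superharmonic potentials, and superharmonicity is necessary for any finite guarantee.

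## 1 INTRODUCTION

A low-dimensional projection is useful for classification only if it keeps the classes apart. Criteria that average over class pairs can merge two nearby classes in exchange for a small gain on a distant pair. Max–min distance analysis [3] therefore optimizes the worst pair, and PWCRA [11] also measures each pair against its own within-class scatter.

The resulting problem is non-smooth and non-convex. In [1] the minimum over the $K=\binom C2$ pairs is replaced by a log-sum-exp at temperature $\tau$, which gives the solver ESRA and a differentially private variant. Geometric and harmonic means had been used earlier for a similar purpose [2, 9]. A *global* minimizer of the log-sum-exp objective loses at most $\tau\log K$, and the private utility bound of [1] also concerns a global minimizer. The algorithm is proved only to have stationary limit points. This leaves open how good a local solution is, and whether a different smoothing would make it better.

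Related questions have been studied for other objectives. Second-order stationary points of factorized smooth semidefinite programs are generically optimal at large rank [4], and approximately optimal at small rank for MaxCut and synchronization [7]. Benign landscapes are known for relaxed sensor network localization [5] and for fair PCA with orthogonal targets [12]. The closest work is [10]. It exhibits bad local minima of the unsmoothed Johnson–Lindenstrauss distortion, and avoids them by descending over Gaussian samplers from a prescribed start. These results do not cover a minimum of ratios, and they give no lower bound that holds over a whole family of smoothings.

We settle the question, up to factors that depend only on $m$, for smoothings that add a convex potential over the pairs. Our contributions are the following.

(i) **Traps for entropic smoothing.** For $2\le m\le C-3$, the objective of ESRA can have a strict local minimizer that merges classes, at all temperatures of a prescribed compact range. If $C\ge2m+4$, it can be the subspace at which ESRA is initialized.

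(ii) **A necessary condition.** In the same range of $m$, a potential $\varphi$ has a finite guarantee only if $x\mapsto\varphi(\|x\|^2)$ is superharmonic on $\mathbb R^m\setminus\{0\}$.

(iii) **Lower bounds for every potential.** For fixed $m\ge2$ and large $C$, some local minimizer loses a factor $\Omega(\kappa^{\max\{1,4/m\}}C^{4/m})$ at condition number $\kappa$. With identical spherical classes some local minimizer loses $\Omega(C^{2/m+4/m^2})$.

(iv) **Matching upper bounds.** Explicit potentials, scaled to the optimal value, attain both rates at every second-order stationary point.

Two ideas are borrowed. That a superharmonic potential has no stable equilibrium is the principle behind Earnshaw's theorem [6]. Averaging a second-order condition over Gaussian directions is a standard device [5, 7]. A loss of order $K^{2/m}$ is also familiar from rounding semidefinite solutions to rank $m$ [8], where it concerns a random point and not a stationary one.

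**Notation.** We write $\mathcal S=\{T\in\mathbb R^{d\times m}:T^\top T=I_m\}$, with $d>m\ge2$ throughout. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Unless stated otherwise, $c$ and $A$ are positive constants that depend only on $m$ and may change from line to line.

## 2 PROBLEM FORMULATION

### 2.1 Instances

An instance consists of class means $\mu_1,\dots,\mu_C\in\mathbb R^d$ and class scatters $\Sigma_1,\dots,\Sigma_C\succ0$. Any such choice is realized by a dataset with $2d$ samples per class. With $\delta_{ij}=\mu_i-\mu_j$ and $S_{ij}=\Sigma_i+\Sigma_j$, put

$$r_{ij}(T)=\frac{\|T^\top\delta_{ij}\|^2}{\operatorname{tr}(T^\top S_{ij}T)},\qquad \rho(T)=\min_{i<j}r_{ij}(T),\qquad \mathrm{OPT}=\max_{T\in\mathcal S}\rho(T).\tag{1}$$

For given $m$ and $C$, and arbitrary $d$, we study two families.

- In $\mathcal I_\kappa$ every $\Sigma_k$ has condition number at most $\kappa$. The classes may have different scales.
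- In $\mathcal I_{\rm eq}\subset\mathcal I_1$ all $\Sigma_k$ equal one multiple of the identity, which is the setting of [3]. After rescaling we take $\Sigma_k=I/(2m)$, so that every denominator equals $1$.

### 2.2 Potentials and the locality gap

A *potential* is a convex, non-increasing, non-constant, twice continuously differentiable function $\varphi:(0,\infty)\to\mathbb R$. It is extended to $0$ by its limit, which may be $+\infty$. Its *weight* is $\omega=-\varphi'$, and its smoothed objective is

$$\Phi(T)=\sum_{i<j}\varphi\big(r_{ij}(T)\big).\tag{2}$$

ESRA minimizes $F_\tau=\tau\log\Phi$ with $\varphi(r)=e^{-r/\tau}$. The choices $-r$, $-\log r$ and $1/r$ give the arithmetic, geometric and harmonic means.

Local minimizers and stationary points are always taken among points where $\Phi$ is finite. We regard $\Phi$ as a function of the span of $T$. A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite. It is a *nondegenerate local minimizer* if the Hessian is moreover positive definite.

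The *locality gap* of $\varphi$ on a family $\mathcal I$ is

$$\Gamma(\varphi;\mathcal I)=\sup\Big\{\tfrac1{\rho(T)}:\ T\text{ locally minimizes }\Phi\text{ on an instance of }\mathcal I\text{ with }\mathrm{OPT}=1\Big\}.\tag{3}$$

Scaling the means scales all ratios by one factor. Fixing $\mathrm{OPT}=1$ therefore amounts to letting the potential, and in particular its temperature, be tuned to the exact optimal value.

## 3 ENTROPIC SMOOTHING, TRAPPED AT EVERY TEMPERATURE

Annealing through a prescribed range of temperatures does not remove the bad local minimizers of $F_\tau$.

**Theorem 3.1 (Traps of log-sum-exp).** *Let $C\ge m+3$ and $0<\tau_-\le\tau_+<\infty$. There are an instance in $\mathcal I_{\rm eq}$ with $d=m+1$ and $\mathrm{OPT}=1$, and a point $T_0$ with $\rho(T_0)=0$, such that $T_0$ is a nondegenerate local minimizer of $F_\tau$ for every $\tau\in[\tau_-,\tau_+]$. If $C\ge2m+4$, the instance can be chosen so that $T_0$ also spans the top $m$ generalized eigenvectors of $\sum\delta_{ij}\delta_{ij}^\top$ and $\sum S_{ij}$, which is the initialization of [1] (proved in Appendix B).*

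A nondegenerate local minimizer moves only slightly when the class statistics are slightly perturbed. The trap is therefore not an artefact of symmetry, and it persists under sufficiently small privacy noise.

The cause is that $e^{-\|x\|^2/\tau}$ has a positive Laplacian once $\|x\|^2>m\tau/2$. A class surrounded by distant classes then sits in a shallow well. If its mean is far from the current subspace, a small tilt moves its image a long way, and the shallow well holds the whole subspace in place.

Call $\varphi$ *superharmonic* if $x\mapsto\varphi(\|x\|^2)$ has a non-positive Laplacian on $\mathbb R^m\setminus\{0\}$. This Laplacian is $4r\varphi''(r)-2m\,\omega(r)$ at $r=\|x\|^2$. The condition therefore says that $r^{m/2}\omega(r)$ is non-decreasing, that is,

$$\omega(\epsilon)\le(s/\epsilon)^{m/2}\,\omega(s)\qquad\text{for }0<\epsilon\le s.\tag{4}$$

**Proposition 3.2 (Superharmonicity is necessary).** *If $C\ge m+3$ and the potential $\varphi$ is not superharmonic, then $\Gamma(\varphi;\mathcal I_{\rm eq})=\infty$ (proved in Appendix B).*

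This rules out every potential that ignores ratios above a threshold. It also rules out the harmonic mean at $m=2$ and $m=3$.

## 4 SUPERHARMONIC SMOOTHING, THE BEST LOCAL GUARANTEE

### 4.1 The upper bounds

For a superharmonic potential, (4) forces $\omega>0$ everywhere. We define the *decay exponent* $q$ and the *margin* $\theta$ by

$$q(r)=\frac{r\varphi''(r)}{\omega(r)}\in[0,m/2],\qquad \theta(r)=1-\frac{2q(r)}m.$$

A positive margin lets us compare a second-order stationary point with any other point.

**Lemma 4.1 (Second-order comparison).** *Let $\varphi$ be superharmonic with $\theta>0$, let $T$ be second-order stationary with $\rho(T)>0$, and let $T^\star\in\mathcal S$. For each pair write $r=r_{ij}(T)$, $r^\star=r_{ij}(T^\star)$ and $\alpha=\operatorname{tr}(T^{\star\top}S_{ij}T^\star)/\operatorname{tr}(T^\top S_{ij}T)$. Then*

$$\sum_{i<j}D_{ij}\ge0,\qquad D_{ij}=\omega(r)\Big[\frac{36\,r(1+\alpha)}{\vartheta}-\theta(r)\,\alpha\,r^\star\Big],\tag{5}$$

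*with $\vartheta=\theta(r)$. If $m=2$, or if every $\Sigma_k$ is spherical, the inequality holds with $\vartheta=1$ (proved in Appendix C).*

We build the potential from its margin. For a continuous $\theta:(0,\infty)\to(0,1]$ with $J=\int_0^\infty\theta(t)\,dt/t<\infty$, set

$$\omega(r)=r^{-m/2}\exp\Big(\frac m2\int_0^r\theta(t)\frac{dt}t\Big),\qquad\varphi(r)=-\int_1^r\omega(t)\,dt.\tag{6}$$

This potential has margin $\theta$. It satisfies $r^{-m/2}\le\omega(r)\le(e^J/r)^{m/2}$ and $\varphi(0)=\infty$. Concentrating the margin near two or three scales gives the following bounds.

**Theorem 4.2 (Upper bounds).** *Let $m\ge2$, $C\ge2$ and $\kappa\ge1$.*

*(a) There is a potential, depending only on $m,C,\kappa$, such that on every instance of $\mathcal I_\kappa$ with $\mathrm{OPT}\ge1$, every second-order stationary point satisfies $1/\rho(T)\le A_0\,\kappa^{\max\{1,4/m\}}C^{4/m}$. Here $A_0$ is an absolute constant.*

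*(b) There is a potential, depending only on $m,C$, such that on every instance of $\mathcal I_{\rm eq}$ with $\mathrm{OPT}\ge1$, every second-order stationary point satisfies $1/\rho(T)\le A\,C^{2/m+4/m^2}$ (both parts are proved in Appendix C).*

For spherical classes and $m\ge3$, a plain power weight also works and needs no estimate of $\mathrm{OPT}$.

**Proposition 4.3 (Power weights).** *Let $\omega(r)=r^{-q}$ with $1\le q<m/2$. On $\mathcal I_1$, every second-order stationary point satisfies $\rho(T)\ge(1-2q/m)K^{-1/q}\,\mathrm{OPT}$. If $C\ge3$ and $m>8\log K$, the choice $q=\sqrt{m\log K/2}$ gives $\rho(T)\ge(1-\sqrt{8\log K/m})\,\mathrm{OPT}$ (proved in Appendix C).*

After normalization, these weights are a softmax of the negated *logarithms* of the ratios. On spherical classes, this change makes all local minimizers nearly optimal once $m\gg\log C$. The softmax of the ratios themselves admits traps of value zero up to $m=C-3$.

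### 4.2 The lower bounds

By (4), a superharmonic potential can favour the worst pair over the others only by a bounded amount. Enough well-separated pairs can therefore outweigh it. For identical spherical classes we supply these pairs by a grid. In general we use the fact that pairwise normalization lets $C$ classes simulate any list of $C-1$ ratios, with large multiplicities.

**Lemma 4.4 (Simulation).** *For $k=1,\dots,C-1$ let $f_k(T)=\|T^\top\delta_k\|^2/\operatorname{tr}(T^\top S_kT)$, where $S_k\succ0$ has condition number at most $\kappa$, and suppose that $\max_T\min_kf_k(T)=1$. Let $T_0$ be a nondegenerate local minimizer of $\Psi=\sum_kk\,\varphi(f_k)$ with all $f_k(T_0)>0$. Then $\Gamma(\varphi;\mathcal I_\kappa)\ge1/\min_kf_k(T_0)$ (proved in Appendix D).*

**Theorem 4.5 (Lower bounds).** *For each $m\ge2$ there are $c>0$ and $C_0$ such that, for all $C\ge C_0$, all $\kappa\ge1$ and every potential $\varphi$,*

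$$\Gamma(\varphi;\mathcal I_\kappa)\ge c\,\kappa^{\max\{1,4/m\}}C^{4/m},\qquad\Gamma(\varphi;\mathcal I_{\rm eq})\ge c\,C^{2/m+4/m^2}.\tag{7}$$

*The instances have $d\le2m$ (proved in Appendix D).*

Theorems 4.2 and 4.5 determine $\inf_\varphi\Gamma$ for fixed $m$, as Table 1 records. Letting $\kappa\to\infty$ shows that, for $C\ge C_0$, no potential has a finite locality gap on unrestricted PWCRA.

Table 1: Order of the optimal locality gap, for fixed $m$ and large $C$.

| Family | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| $\mathcal I_{\rm eq}$ | $C^2$ | $C^{10/9}$ | $C^{2/m+4/m^2}$ |
| $\mathcal I_\kappa$ | $(\kappa C)^2$ | $(\kappa C)^{4/3}$ | $\kappa\,C^{4/m}$ |

## 5 LIMITATIONS

The lower bounds concern objectives of the form (2). They do not cover non-additive objectives or methods that leave local minimizers, and they do not say how often a random start is trapped. The instances of Section 3 have widely spread means, and those of Lemma 4.4 have geometrically growing class scales. The grid instance has neither feature.

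The upper bounds need second-order stationarity, which is more than [1] proves for its iteration, and we give no iteration count. Theorem 4.2 is relative to a known lower estimate of $\mathrm{OPT}$, and its constants are not optimized.

## 6 CONCLUSION

The guarantee $\mathrm{OPT}-\tau\log K$ of entropic smoothing does not extend to local minimizers when $2\le m\le C-3$, even up to a multiplicative factor. Among convex pairwise potentials, a finite local guarantee requires weights that decay no faster than $r^{-m/2}$. For fixed $m$ and large $C$, this restriction costs the factors in Table 1, and explicit potentials attain them.

## SUPPLEMENTARY MATERIAL

Appendix A records the expansion that the proofs use. Appendix B proves the results of Section 3, Appendix C the upper bounds, and Appendix D the lower bounds.

## A THE SECOND-ORDER EXPANSION

The subspaces near the span of $T$ are parametrized by $T(\Delta)=(T+\Delta)(I+\Delta^\top\Delta)^{-1/2}$, where $T^\top\Delta=0$. For symmetric $N$,

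$$\operatorname{tr}\big(T(\Delta)^\top NT(\Delta)\big)=\operatorname{tr}(T^\top NT)+2\operatorname{tr}(T^\top N\Delta)+\big[\operatorname{tr}(\Delta^\top N\Delta)-\operatorname{tr}(T^\top NT\,\Delta^\top\Delta)\big]+O(\|\Delta\|^3).\tag{S1}$$

Consider one ratio $r=u/v$. Rescale its numerator and denominator together so that $v=1$ at $T$. Subscripts $1$ and $2$ denote the terms that are linear and quadratic in $\Delta$. Then

$$r_1=u_1-rv_1,\qquad r_2=u_2-rv_2-r_1v_1.\tag{S2}$$

The linear and quadratic terms of $\varphi(r)$ are

$$-\omega(r)\,r_1\qquad\text{and}\qquad-\omega(r)\,r_2+\tfrac12\varphi''(r)\,r_1^2.\tag{S3}$$

We write $H$ for the sum of the quadratic terms of an objective, which is half its Hessian form.

Take in particular an instance of $\mathcal I_{\rm eq}$ with $d=m+1$, $T_0=[e_1,\dots,e_m]$ and $\Delta=e_{m+1}z^\top$. For a pair with $\delta=(x,y)\in\mathbb R^m\times\mathbb R$ we have $r=\|x\|^2$, and (S3) becomes

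$$-2\omega\,y\,(x\cdot z)\qquad\text{and}\qquad\omega\,(x\cdot z)^2-\omega\,y^2\|z\|^2+2\varphi''y^2(x\cdot z)^2.\tag{S4}$$

We also use a *persistence principle*. Suppose that a continuous function on a closed ball is larger at every boundary point than at the centre. Then the same holds for every continuous function that is uniformly close enough to it, so every such function has a local minimizer in the interior.

## B PROOFS OF THE TRAPPING RESULTS

Let $p_0,\dots,p_m\in\mathbb R^m$ be the unit vertices of a regular simplex, so that $\sum p_a=0$ and $\sum p_ap_a^\top=\frac{m+1}mI$.

### B.1 Proof of Theorem 3.1

*Proof.* **Step 1, the instance.** Choose a unit vector $w\in\mathbb R^m$ for which the numbers $w\cdot p_a$ are distinct and non-zero. Choose $R$ so large that $R^2\ge m\tau_+$ and the numbers $R\,w\cdot p_a$ are at least $1$ apart. Let $h>C^2e^{R^2/(2\tau_-)}$. The means are the *anchors* $(Rp_a,0)$ and the *apexes* $(0,h+k)$ for $k=1,\dots,C-m-1$.

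There are at least two apexes, and $T_0$ sends all of them to the origin, so $\rho(T_0)=0$. Consecutive apexes are at distance $1$, so $\mathrm{OPT}\le1$. Any $m$-dimensional subspace containing $(w,0)$ and $e_{m+1}$ attains $1$.

**Step 2, local minimality.** Let $\varphi(r)=e^{-r/\tau}$, so that $\omega=e^{-r/\tau}/\tau$ and $\varphi''=\omega/\tau$. We apply (S4) to three kinds of pairs.

- Anchor pairs have $y=0$. Their linear terms vanish and their quadratic terms are non-negative.
- Apex pairs have $x=0$ and $|y|\le C$. Their linear terms vanish, and their quadratic terms sum to at least $-C^4\|z\|^2/\tau$.
- For a fixed apex, the linear terms of its pairs with the anchors cancel because $\sum p_a=0$. Their quadratic terms sum to at least

$$(h+k)^2(m+1)\,\omega(R^2)\Big(\frac{2R^2}{m\tau}-1\Big)\|z\|^2\ \ge\ h^2e^{-R^2/\tau}\,\frac{\|z\|^2}\tau.$$

Thus $T_0$ is stationary and, by the choice of $h$, $H$ is positive definite for all $\tau\in[\tau_-,\tau_+]$. Both properties pass to $F_\tau=\tau\log\Phi$.

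**Step 3, the initialization.** If $C\ge2m+4$, replace the last $m+1$ apexes by further anchors $(R'p_a,0)$ with $R'>R$. Step 2 still applies. For large $R'$ the direction $w$ separates all anchors by at least $1$, so $\mathrm{OPT}=1$. The matrix $\sum\delta_{ij}\delta_{ij}^\top$ is block diagonal. Its first block is a multiple of $I_m$ that tends to infinity with $R'$, and its last entry does not depend on $R'$. Since $\sum S_{ij}$ is a multiple of the identity, the top $m$ generalized eigenvectors span $T_0$ for large $R'$. ∎

### B.2 Proof of Proposition 3.2

*Proof.* There is $s>0$ with $2s\varphi''(s)>m\,\omega(s)$. Put $x_a=\sqrt s\,p_a$ and $W(z)=\sum_a\varphi(\|z-x_a\|^2)$. At $z=0$ the gradient of $W$ vanishes, and its Hessian is

$$\tfrac{2(m+1)}m\big(2s\varphi''(s)-m\,\omega(s)\big)I\succ0.$$

Hence $W>W(0)$ on the boundary of some closed ball $\mathcal B$ about $0$ of radius less than $\sqrt s/2$. Let $n=C-m-1\ge2$. For all small $\eta>0$, the function $W_\eta(z)=\sum_{k=1}^nW(z+k\eta e_1)$ is also larger on the boundary of $\mathcal B$ than at $0$.

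Let $\nu=(\eta e_1,\sqrt{1-\eta^2})$, a unit vector in $\mathbb R^{m+1}$. Take anchors $(x_a,2a)$ for $a=0,\dots,m$, and apexes $he_{m+1}+k\nu$ for $k=1,\dots,n$. Consecutive apexes are at distance $1$. For small $\eta$ and large $h$, every pair has $|\nu\cdot\delta_{ij}|\ge1$. Therefore $\mathrm{OPT}=1$.

At $\Delta=e_{m+1}z^\top/h$, a mean $(x,y)$ projects to $(I+zz^\top/h^2)^{-1/2}(x+yz/h)$. As $h\to\infty$, the projected anchors tend to $x_a$ and the projected apexes to $z+k\eta e_1$, uniformly on $\mathcal B$. All limiting distances are bounded away from zero, so $\Phi$ converges uniformly on $\mathcal B$ to $W_\eta$ plus a constant.

By persistence, $\Phi$ has a local minimizer in $\mathcal B$ for large $h$, and there consecutive apexes have ratio at most $2\eta^2$. Since $\eta$ can be arbitrarily small, the gap is infinite. ∎

## C PROOFS OF THE UPPER BOUNDS

### C.1 Proof of Lemma 4.1

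*Proof.* **Step 1, a random direction.** Let $Z=(I-TT^\top)T^\star$ and $\Delta=ZG/\sqrt m$, where $G$ is an $m\times m$ standard Gaussian matrix. Then $T^\top\Delta=0$, $\mathbb E\Delta\Delta^\top=ZZ^\top$ and $\mathbb E\Delta^\top\Delta=\zeta I$ with $\zeta=\|Z\|^2/m$.

Fix a pair $(\delta,S)$, normalized so that $v=1$. Put $b=\|Z^\top\delta\|^2$ and $a=\operatorname{tr}(Z^\top SZ)$. By (S1),

$$\mathbb Eu_2=b-\zeta r,\qquad\mathbb Ev_2=a-\zeta,\qquad\mathbb Eu_1^2=\frac{4rb}m,\qquad\mathbb Ev_1^2=\frac4m\|T^\top SZ\|^2\le\frac{4a}m.$$

**Step 2, the expected quadratic term.** By (S2) and (S3), the quadratic term of the pair is $\omega(r)Q$, where

$$Q=-(u_2-rv_2)+\frac q{2r}u_1^2+(1-q)u_1v_1+\Big(\frac q2-1\Big)rv_1^2.$$

The Cauchy–Schwarz inequality and $q\le m/2$ give

$$\mathbb EQ\le-\theta b+\frac{4|1-q|}m\sqrt{rab}+2ra.$$

The coefficient of $\sqrt{rab}$ is at most $2$, and it equals $2\theta$ when $m=2$. When $S$ is spherical we have $v_1=0$, and this term is absent. In each case the term is at most $\theta b/2+2ra/\vartheta$. Hence $\mathbb EQ\le-\theta b/2+4ra/\vartheta$.

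**Step 3, comparison with $T^\star$.** We have $T^\star=Z+T(T^\top T^\star)$, and $T^\top T^\star$ is a contraction. Therefore

$$\alpha r^\star=\|T^{\star\top}\delta\|^2\le2b+2r,\qquad a=\|S^{1/2}Z\|^2\le2\alpha+2.$$

It follows that $\mathbb EQ\le-\theta\alpha r^\star/4+9r(1+\alpha)/\vartheta$. Summing over the pairs and using $\mathbb EH\ge0$ proves (5). ∎

### C.2 Proof of Theorem 4.2

*Proof.* Let $T^\star$ be optimal, so that every $r^\star\ge1$. In both parts we bound the positive terms of (5), and show that one pair with $r\le\epsilon$ would outweigh them all. The level $\epsilon$ is fixed at the end of each part.

**Part (a).** Use (6) with

$$\theta(r)=\frac13\sum_{s=\epsilon,\ 1/\kappa,\ 1}\min\{r/s,\,s/r\}^{1/4},\qquad J=8.$$

Each $S_{ij}$ has condition number at most $\kappa$, so $1/\kappa\le\alpha\le\kappa$.

Suppose that $D_{ij}>0$. Put $s=1$ if $\alpha\ge1$ and $s=1/\kappa$ otherwise, and put $t=r/s$. Since $\alpha/(1+\alpha)\ge s/2$ and $\vartheta\ge\theta$, we get

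$$t>\theta(r)^2/72\ge\min\{t,1/t\}^{1/2}/648.$$

Hence $t>c_0:=648^{-2}$. For $m\ge3$ this gives

$$t^{1-m/2}/\vartheta\le3\,t^{1-m/2}\max\{t,1/t\}^{1/4}\le3c_0^{-m/2}.$$

For $m=2$ the same final bound holds, because we may take $\vartheta=1$. Moreover $(1+\alpha)s^{1-m/2}\le2\max\{\kappa,\kappa^{m/2-1}\}$. So every pair satisfies

$$D_{ij}\le216\,(e^8/c_0)^{m/2}\max\{\kappa,\kappa^{m/2-1}\}.$$

Now let $\epsilon\le1/(1296\kappa)$, and suppose that some pair has $r\le\epsilon$. Then $\theta\ge(r/\epsilon)^{1/4}/3$, so

$$\theta^2\ge\frac r{9\epsilon}\ge144\kappa r\ge\frac{72\,r(1+\alpha)}\alpha.$$

For this pair $-D_{ij}\ge\omega\theta\alpha/2\ge\epsilon^{-m/2}/(6\kappa)$. Inequality (5) then yields

$$\epsilon^{-m/2}\le1296\,K\,(e^8/c_0)^{m/2}\max\{\kappa^2,\kappa^{m/2}\},$$

and so $1/\epsilon\le1296\,(e^8/c_0)\,\kappa^{\max\{1,4/m\}}C^{4/m}$. Choose $1/\epsilon$ to be twice this quantity. Then $\epsilon\le1/(1296\kappa)$, and no pair can have $r\le\epsilon$.

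**Part (b).** Here $\alpha=\vartheta=1$, so $D_{ij}=\omega(r)(72r-\theta r^\star)$. Let $L=C^{2/m}$ and use (6) with

$$\theta(r)=\frac12\sum_{s=\epsilon,\ L}\min\{r/s,\,s/r\}^{1/m},\qquad J=2m.$$

Suppose that $D_{ij}>0$, and put $t=r/L$ and $t^\star=\min\{1,r^\star/L\}$. If $t\le1$, then $t>t^{1/m}t^\star/144$. Hence $t>(t^\star/144)^{m/(m-1)}$, and this also holds when $t>1$. Since $D_{ij}\le Ar^{1-m/2}$, every pair satisfies

$$D_{ij}\le A\,L^{1-m/2}\,(t^\star)^{-\frac m2\cdot\frac{m-2}{m-1}}.$$

The points $T^{\star\top}\mu_i\in\mathbb R^m$ are at least $1$ apart. If the $k$-th nearest neighbour of one of them is at distance $R\ge1$, a volume comparison gives $k\le(2R+1)^m\le(3R)^m$. That pair therefore has $t^\star\ge(k/C)^{2/m}/9$. The positive terms of (5) thus sum to at most

$$A\,L^{1-m/2}\,C\sum_{k=1}^{C}(C/k)^{\frac{m-2}{m-1}}\le A\,C^{1+2/m},$$

where $A$ does not depend on $\epsilon$.

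Let $\epsilon\le1/288$, and suppose that some pair has $r\le\epsilon$. Then $\theta\ge\frac12(r/\epsilon)^{1/m}\ge144r$, so $-D_{ij}\ge\omega\theta/2\ge\epsilon^{-m/2}/4$. This contradicts (5) when $\epsilon=c\,C^{-2/m-4/m^2}$ with $c$ small enough. ∎

### C.3 Proof of Proposition 4.3

*Proof.* The denominators are constant on $\mathcal S$, and we normalize them to $1$. Let $M=\sum r^{-q}\delta\delta^\top$, all sums being over the pairs. Stationarity says that $\operatorname{tr}(T^\top M\Delta)=0$ whenever $T^\top\Delta=0$, so the span of $T$ is invariant under $M$. Take the columns of $T$ to be eigenvectors, with eigenvalues $\lambda_1,\dots,\lambda_m$. Let $\lambda$ be the largest eigenvalue on the orthogonal complement, with unit eigenvector $g$.

With $x=T^\top\delta$, the condition $H\ge0$ at $\Delta=ge_a^\top$ reads

$$\lambda-\lambda_a\le2q\sum r^{-q}(g\cdot\delta)^2\,x_a^2/r.$$

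The right-hand sides are non-negative and add up over $a$ to $2q\lambda$. Hence $\sum_a(\lambda-\lambda_a)_+\le2q\lambda$, and in particular $(m-2q)\lambda\le\sum_a\lambda_a$. The $m$ largest eigenvalues of $M$ therefore sum to at most

$$\sum_a\max\{\lambda,\lambda_a\}\le\sum_a\lambda_a+2q\lambda\le\frac m{m-2q}\sum r^{1-q}.$$

They also sum to at least $\operatorname{tr}(T^{\star\top}MT^\star)\ge\mathrm{OPT}\sum r^{-q}$, where $T^\star$ is optimal. Hölder's inequality gives

$$\sum r^{1-q}\le K^{1/q}\Big(\sum r^{-q}\Big)^{1-1/q}\le K^{1/q}\rho(T)\sum r^{-q}.$$

This proves the first claim. The second follows from $K^{-1/q}\ge1-(\log K)/q$. ∎

## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Lemma 4.4

*Proof.* Index the classes by $0,\dots,C-1$. Set $\mu_0=0$ and $\Sigma_0=I$, and for $k\ge1$ set $\mu_k=\lambda^k\delta_k$ and $\Sigma_k=\lambda^{2k}S_k$. This instance lies in $\mathcal I_\kappa$.

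As $\lambda\to\infty$, we have $r_{jk}\to f_k$ uniformly on $\mathcal S$ for each of the $k$ indices $j<k$. In particular $\mathrm{OPT}\to1$. Dividing the means by $\sqrt{\mathrm{OPT}}$ makes the optimum exactly $1$ and leaves these limits unchanged.

Thus $\Phi\to\Psi$ uniformly on every small closed ball about $T_0$ in the chart of Appendix A. By persistence, such a ball contains a local minimizer of $\Phi$ for all large $\lambda$. Let $\lambda\to\infty$, and then let the radius tend to $0$. ∎

### D.2 Proof of Theorem 4.5 for identical spherical classes

By Proposition 3.2 we may assume, here and in Appendix D.3, that $\varphi$ is superharmonic, so that (4) holds. We take $C$ large in terms of $m$.

*Proof.* **Step 1, the instance.** Let $k=\lfloor((C-2)/2)^{1/m}\rfloor$. Choose a set $\mathcal G=-\mathcal G\subset\mathbb Z^m$ of exactly $C-2$ points that contains the cube $\{1,\dots,k\}^m$. It is obtained from the cube and its negative by adding antipodal pairs, and the origin if $C$ is odd. Let $g_0\in\mathcal G$ have the largest first coordinate.

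For a spacing $\ell\ge5$, a level $\epsilon<1$ and a height $\eta\in[0,3]$, the means are the grid points $(\ell g,0)$, $g\in\mathcal G$, and two *intruders* $(\pm(\ell g_0+\sqrt\epsilon\,e_1),\eta)$. Under $T_0$, each intruder has ratio $\epsilon$ with one grid point. Every other pair has ratio at least $\ell^2$.

**Step 2, local minimality.** The symmetry $(x,y)\mapsto(-x,y)$ cancels the linear terms of (S4). Since $\varphi''\ge0$ and $\omega$ is non-increasing,

$$H\ge B(z)-18\big[\omega(\epsilon)+C\omega(\ell^2)\big]\|z\|^2,$$

where $B(z)$ is the sum of $\omega(\|x\|^2)(x\cdot z)^2$ over the pairs inside the cube. We bound $B$ in two ways.

First, the cube has $k^{m-1}(k-1)\ge cC$ adjacent pairs along each axis. Hence $B(z)\ge cC\ell^2\omega(\ell^2)\|z\|^2$. Fix $\ell$, depending only on $m$, so that $B(z)\ge37\,C\omega(\ell^2)\|z\|^2$.

Second, every pair in the cube has ratio at most $s=m\ell^2k^2$, and the sum of $(x\cdot z)^2$ over these pairs equals $\ell^2k^{2m}(k^2-1)\|z\|^2/12$. Since $s$ is of order $C^{2/m}$, inequality (4) gives

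$$B(z)\ge c\,C^2s\,\omega(s)\|z\|^2\ge c\,C^{1+2/m}\epsilon^{m/2}\,\omega(\epsilon)\|z\|^2.$$

Take $\epsilon=A\,C^{-2/m-4/m^2}$, with $A$ so large that $B(z)\ge37\,\omega(\epsilon)\|z\|^2$. Averaging the two bounds shows that $H$ is positive definite for every $\eta\in[0,3]$.

**Step 3, the optimum.** At $\eta=0$ we have $\mathrm{OPT}\le\epsilon<1$. At $\eta=3$, take $T^\star=[(e_1+e_{m+1})/\sqrt2,e_2,\dots,e_m]$. The two close pairs then have projected distance at least $(3-\sqrt\epsilon)/\sqrt2>1$. All other pairs have projected distance at least $(\ell-3)/\sqrt2>1$.

By continuity, some $\eta\in[0,3]$ gives $\mathrm{OPT}=1$. For that instance $T_0$ is a local minimizer with $\rho(T_0)=\epsilon$. ∎

### D.3 Proof of Theorem 4.5 for condition number $\kappa$

*Proof.* Since $\mathcal I_1\subset\mathcal I_\kappa$, it suffices to treat $\kappa=1$ and $\kappa\ge9$. Set $(\chi,\gamma)=(0,1)$ in the first case and $(\chi,\gamma)=(1,9/\kappa)$ in the second.

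Let $e_1,\dots,e_m,g_1,\dots,g_m$ be an orthonormal basis of $\mathbb R^{2m}$, and let $\Pi=\sum g_ag_a^\top$. Put

$$T_0=[e_1,\dots,e_m],\qquad T^\star=[(e_1+g_1)/\sqrt2,\,g_2,\dots,g_m].$$

For a direction $\Delta$ at $T_0$, write $z=\Delta^\top g_1$. We build the list of Lemma 4.4 from two kinds of blocks of ratios. A bar denotes the average over the members of a block.

**Step 1, the block $\mathcal L(s,y)$.** Let $\mathcal D\subset\mathbb R^m$ consist of the signed coordinate vectors and the points of $\{\pm1/\sqrt m\}^m$. This is a symmetric set of unit vectors whose average outer product is $I/m$. Let $E=[e_1-\chi g_1,e_2,\dots,e_m]$. The block has one member for each $x\in\sqrt s\,\mathcal D$, namely

$$\delta=Ex+yg_1,\qquad S=\tfrac1m(EE^\top+\gamma\Pi).$$

If $\chi=0$, then $S=I/m$. If $\chi=1$, the restriction of $mS$ to the span of $e_1$ and $g_1$ has trace $2+\gamma\le3$ and determinant $\gamma$, and its other eigenvalues are $1$ and $\gamma$. All eigenvalues of $mS$ then lie in $[\gamma/3,3]$. In both cases $S$ has condition number at most $\kappa$.

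At $T_0$ every member has $v=1$ and ratio $s$. By (S1),

$$u_1=2(y-\chi x_1)(x\cdot z),\qquad u_2=(y-\chi x_1)^2\|z\|^2-\|\Delta x\|^2,$$

$$v_1=-\frac{2\chi z_1}m,\qquad v_2=\frac{\chi\|z\|^2+(\gamma-1)\|\Delta\|^2}m.$$

Since $v_1$ is the same for all members, (S2) gives

$$\overline{r_1}=0,\qquad\overline{r_2}=y^2\|z\|^2-\frac{s\gamma}m\|\Delta\|^2.$$

When $\chi=1$, the parts of $r_1$ that are odd and even in $x$ are orthogonal. So $\overline{r_1^2}$ is at least $4s^2$ times the average of $(w_1(w\cdot z)-z_1/m)^2$ over $w\in\mathcal D$. This quadratic form in $z$ is positive definite. Indeed, if it vanishes, the second coordinate vector gives $z_1=0$, and the points of $\{\pm1/\sqrt m\}^m$ then give $z=0$.

By (S3), the average linear term of the block vanishes, and its average quadratic term is at least

$$\omega(s)\Big[\frac{s\gamma}m\|\Delta\|^2+\big(\chi\,c_1\,q(s)\,s-y^2\big)\|z\|^2\Big],\tag{S5}$$

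where $c_1>0$ depends only on $m$.

At $T^\star$ the denominator is $[(1-\chi)^2/2+\gamma(m-\frac12)]/m\le\gamma$, and the numerator is $((1-\chi)x_1+y)^2/2$. We will use two facts.

- If $y=3\sqrt\gamma$, and either $\chi=1$ or $s\le1$, every member has ratio at least $1$ at $T^\star$.
- If $y=0$, every member has ratio at most $ms$ at every $T$, because $\|T^\top Ex\|^2\le s\|T^\top E\|^2\le ms\operatorname{tr}(T^\top ST)$.

**Step 2, the block $\mathcal W$.** This block has one member for each $x\in\{\pm4\}^m$, namely

$$\delta=T_0x+\chi\sqrt{8\kappa}\,g_1,\qquad S=\tfrac1m(T_0T_0^\top+\kappa\Pi).$$

At $T_0$ every member has ratio $s_0=16m$. Here $v_1=0$ and $v_2=(\kappa-1)\|\Delta\|^2/m$, so

$$\overline{r_1}=0,\qquad\overline{r_2}=8\chi\kappa\|z\|^2-16\kappa\|\Delta\|^2.$$

The average linear term vanishes, and the average quadratic term is at least $8\kappa\,\omega(s_0)\|z\|^2$. At $T^\star$ the denominator is at most $\kappa$, and the numerator is $(\pm4+\chi\sqrt{8\kappa})^2/2\ge\kappa$. So every member has ratio at least $1$ there.

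**Step 3, assembling the list.** Call a block a *barrier of strength* $\beta>0$ if it has three properties:

- its members have ratio at least $1$ at $T^\star$;
- its average linear term vanishes;
- its average quadratic term is at least $\beta\|z\|^2$.

Any $2N$ consecutive integers split into $N$ pairs with equal sums. They can therefore be assigned to the $N$ members of a block so that all members receive the same total weight.

Let $\epsilon<1/m$ and $y\in[0,3\sqrt\gamma]$. Assign the indices $1,\dots,2|\mathcal D|$ in this way to $\mathcal L(\epsilon,y)$. Assign as many of the following runs as fit to one barrier of the kind built in Step 1 or Step 2. Give each remaining index the ratio with $\delta=2e_1$ and $S=I/m$. That ratio equals $4$ at $T_0$ and $2$ at $T^\star$, has no linear term, and has a non-negative quadratic term.

The block $\mathcal L(\epsilon,y)$ has total weight at most $A$, and for large $C$ the barrier has total weight at least $C^2/4$. Hence $T_0$ is stationary for $\Psi$. By (S5) and $y^2\le9\gamma$, it is a nondegenerate local minimizer whenever

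$$C^2\beta\ge A_2\,\gamma\,\omega(\epsilon),\tag{S6}$$

where $A_2$ depends only on $m$. Strict positivity in all directions comes from the first term of (S5).

The value $\max_T\min_kf_k$ is continuous in $y$. It is below $1$ at $y=0$ and at least $1$ at $y=3\sqrt\gamma$, so it equals $1$ for some $y$. By Lemma 4.4, condition (S6) therefore implies $\Gamma(\varphi;\mathcal I_\kappa)\ge1/\epsilon$.

**Step 4, the bound $(\kappa C)^{4/m}$.** Use the barrier $\mathcal W$, which has $\beta=8\kappa\,\omega(s_0)$. Since $\gamma\le9/\kappa$, inequality (4) shows that (S6) holds for $\epsilon=A(\kappa C)^{-4/m}$ with $A$ large enough. This level is below $1/m$ for large $C$. Hence $\Gamma(\varphi;\mathcal I_\kappa)\ge c(\kappa C)^{4/m}$.

**Step 5, the bound $\kappa C^{4/m}$.** Let $s_1=18\gamma/c_1$. If $\kappa=1$ or $s_1\ge s_0$, then $\kappa$ is bounded in terms of $m$, and Step 4 suffices.

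Otherwise let $s$ be the smallest point of $[s_1,s_0]$ with $q(s)\ge1$. By (S5), $\mathcal L(s,3\sqrt\gamma)$ is then a barrier of strength $c_1s\,\omega(s)/2$. If there is no such point, put $s=s_0$ and use $\mathcal W$. In both cases we have a barrier with $\beta\ge c\,s\,\omega(s)$.

On $[s_1,s)$ we have $(r\omega(r))'=(1-q(r))\,\omega(r)>0$. Together with (4) this gives, for $\epsilon\le s_1$,

$$\beta\ge c\,s_1\omega(s_1)\ge c\,\gamma\,(\epsilon/s_1)^{m/2}\,\omega(\epsilon).$$

So (S6) holds for $\epsilon=A\,s_1C^{-4/m}$ with $A$ large enough. Because $s_1<s_0$, this level is below both $s_1$ and $1/m$ once $C$ is large in terms of $m$. Since $s_1=162/(c_1\kappa)$, we obtain $\Gamma(\varphi;\mathcal I_\kappa)\ge c\,\kappa\,C^{4/m}$.

The larger of the bounds in Steps 4 and 5 is the first inequality of (7). ∎
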